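\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[title]{appendix}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}\def\TT{\mathbb T}
\def\Mcal{\mathcal M}\def\Ncal{\mathcal N}\def\Acal{\mathcal A}
\def\bI{\mathbf I}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the Value of Data Augmentation for Linear Separation:\\ Information versus Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a multi-manifold model, self-supervised learning is known to separate classes at a rate governed by the dimension $d_s$ of the augmentation invariant structure, while the unsupervised rate is governed by the full dimension $d$. This gain has been attributed to information carried by the augmentation. We determine how much that information is worth. Suppose the augmentation is unknown but belongs to a family of $e^H$ candidates, and let $\ell$ be the resolution dictated by the distance between the manifolds and their reach. Up to a logarithmic factor, the number of unlabeled samples needed for linear separation is $\ell^{-d_s}+\min\{H/\ell,\ell^{-d}\}$. Hence an augmentation with a short description gives no gain in rate. In particular, a single unsupervised algorithm attains the self-supervised rate for every compact connected group of orthogonal transformations, without being told the group. The benefit that remains is computational. There are efficiently samplable problems with short augmentations on which polynomial-time learners need about $\ell^{-d_s}$ samples with the augmentation and $\ell^{-d}$ without it if and only if one-way functions exist.
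\end{abstract}

\section{Introduction}

\subsection{Data Augmentation as a Source of Information}
Self-supervised methods train an encoder to agree on augmented copies of an unlabeled input, and a linear classifier on the frozen encoder is then often accurate \citep{chen2020}. \citet{wang2023} gave a quantitative account of this effect. In that work each class is a $d$-dimensional product manifold, and augmentation resamples one factor while preserving the other, which has dimension $d_s<d$. If $\delta$ is the distance between the classes, the graph Laplacian of $n$ samples separates them when $\delta\gg(\log n/n)^{1/d}$. Augmentation invariant manifold learning \citep{wang2022} needs only $\delta\gg(\log n/n)^{1/d_s}$. Lower bounds for a related testing problem led to the conclusion that augmentation supplies information that the observed data lack.

In this comparison one learner is handed the augmentation, and the other may not even assume that a simple augmentation exists. But the augmentations used in practice are short programs, and an unsupervised learner could try them all. The difficulty is to recognize a good one. There are no labels to validate on. A wrong augmentation can merge classes or cut them into spurious clusters. Moreover, in the regime of interest, the distance from a sample to its nearest neighbor is far larger than $\delta$. How many unlabeled samples, then, is knowledge of the augmentation worth?

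\subsection{The Statistical Value of an Augmentation}
Suppose the manifolds are at distance at least $\delta$ and have reach at least $\tau\ge0$. All our rates are expressed through the \emph{resolution}
\begin{equation}\label{eq:ell}
\ell=\max\{\delta,\sqrt{\delta\tau}\},
\end{equation}
which is the length over which a manifold can bend by $\delta$. If $\tau\le\delta$, then $\ell=\delta$ and the two rates above apply. If $\tau$ is fixed, then $\ell\asymp\sqrt\delta$.

Let the learner know only that the augmentation lies in a given family of size $e^H$. We show that, for the worst such family and up to a logarithmic factor, the minimax sample size is
\begin{equation}\label{eq:law}
\ell^{-d_s}+\min\left\{\frac H\ell,\ \ell^{-d}\right\}.
\end{equation}
The first term is needed even when the augmentation is known. The smallest resolution attainable from $n$ samples therefore has three phases, again up to logarithms:
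\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
description length & augmentation known & augmentation unknown\\ \hline
$H\le n^{1-1/d_s}$ & $n^{-1/d_s}$ & $n^{-1/d_s}$\\
$n^{1-1/d_s}\le H\le n^{1-1/d}$ & $n^{-1/d_s}$ & $H/n$\\
$H\ge n^{1-1/d}$ & $n^{-1/d_s}$ & $n^{-1/d}$
\end{tabular}
\end{center}
The gap found by \citet{wang2023} is the last row. It requires augmentations whose description grows polynomially with the data set. By contrast, all compact connected groups of orthogonal transformations together cost only $H=O(\log(1/\ell))$.

The term $H/\ell$ has a geometric origin. A candidate that cuts a connected manifold into two separated pieces must discard a collar of width about $\ell$ between them. By isoperimetry, this collar has probability at least of order $\ell$. Unlabeled samples thus refute the candidate at rate $\ell$ per sample, although they are much too sparse to resolve the manifolds by themselves.

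\subsection{The Computational Value of an Augmentation}
Trying all candidates takes time $e^H$, which the self-supervised learner is spared. We show that this saving accounts for the whole gap between the two rates. If one-way functions exist, there are product manifold models with short augmentations on which the following hold:
\begin{itemize}
\item with the augmentation, about $\ell^{-d_s}$ unlabeled samples suffice in polynomial time;
\item without it, the same number suffices given unlimited time;
\item without it, polynomial-time learners need order $\ell^{-d}$ samples, even labeled ones.
\end{itemize}
Conversely, any efficiently samplable model with short augmentations on which polynomial-time unsupervised learning fails at the self-supervised sample size yields a one-way function.

\subsection{Relation to Earlier Work}
For manifolds of fixed reach, \citet{arias2011} showed that local linear approximation separates clusters at distance about $(\log n/n)^{2/d}$. This corresponds to the term $\ell^{-d}$ in \eqref{eq:law}. Recent minimax rates for spectral estimation on multi-manifolds \citep{chenli2026} are also governed by the full dimension. Adaptation to an unknown symmetry group is known in supervised regression \citep{christie2024,soleymani2026}, where responses are available to compare candidates. To our knowledge, neither the label-free law \eqref{eq:law} nor the equivalence with one-way functions was known.

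Several ingredients come from other settings. Discarding candidates by a union bound is Occam's razor \citep{blumer1987}, applied to unlabeled data as in \citet{balcan2010}. The principle that expansion within classes forces a balanced, locally consistent classifier to be correct appears in \citet{wei2021}. Reconstruction by local patches is standard in manifold estimation \citep{aamari2019}. Our lower bound encodes a sign synchronization problem on a grid \citep[cf.][]{abbe2018} and thins the prior by soft covering \citep{wyner1975}. Cryptographic gaps in sample complexity go back to \citet{decatur1999}, and deriving one-way functions from hard learning problems to \citet{blum1993}. \citet{karchmer2024} relates computational advantages of multimodal learning to key agreement.

\section{Model and Separation Error}\label{sc:model}

\subsection{A Multi-Manifold Model with General Augmentation}
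Let $X_1,\ldots,X_n$ be independent draws from $\pi=\sum_{k=1}^Kw_k\pi_k$, where $\pi_k$ is supported on a manifold $\Mcal_k\subset\RR^D$. Write $\Mcal=\bigcup_k\Mcal_k$, and $k(x)=k$ for $x\in\Mcal_k$. Let $d_\Mcal$ be the geodesic distance. An \emph{augmentation} is a map $A$ that assigns to each $x\in\RR^D$ a nonempty compact set $A(x)$, its possible augmented copies. All maps are assumed measurable.

\begin{assumption}\label{ap:model}
For a constant $\Lambda\ge1$ and parameters $0<\delta\le1$, $0\le\tau\le1$ and $1\le d_s\le d$, the following hold for every $k$.
\begin{enumerate}
\item $\Mcal_k\subset B(0,\Lambda)$ is a smooth, compact, connected $d$-manifold without boundary. Its intrinsic diameter and the absolute values of its sectional curvatures are at most $\Lambda$, and its injectivity radius is at least $1/\Lambda$. The density of $\pi_k$ lies in $[1/\Lambda,\Lambda]$, and $w_k\ge1/\Lambda$.
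\item $\Mcal_k$ has reach at least $\tau$ and is at Euclidean distance at least $\delta$ from the other manifolds.
\item $A(y)\subset\Mcal_k$ for $y\in\Mcal_k$, and
$$\pi_k\{y:d_\Mcal(x,A(y))\le r\}\ge r^{d_s}/\Lambda,\qquad x\in\Mcal_k,\quad 0<r\le1.$$
\end{enumerate}
\end{assumption}

A pair $(\pi,A)$ satisfying Assumption~\ref{ap:model} is an \emph{instance}. It is a \emph{product instance} if it follows the model of \citet{wang2023}. That is, $\Mcal_k=T_k(\Ncal_{s,k}\times\Ncal_{v,k})$ for an isometric embedding $T_k$ with $\dim\Ncal_{s,k}=d_s$, the two coordinates are independent, the second is uniform, and $A(T_k(\phi,\psi))=T_k(\{\phi\}\times\Ncal_{v,k})$. The third condition then just bounds the mass of balls in $\Ncal_{s,k}$ from below. Our upper bounds hold for all instances, and our lower bounds use only product instances.

\subsection{Separation Error}
Fix a dimension $S\ge K$. For a representation $\Theta:\RR^D\to\RR^S$, define
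$$
\xi(\Theta)=\max_{y\in\{-1,1\}^K}\ \inf_{w\in\RR^S,\,\zeta\in\RR}\PP\left({\rm sign}(w^T\Theta(X)-\zeta)\ne y_{k(X)}\right),
$$
where $X\sim\pi$ and ${\rm sign}(0)=-1$. This is the error of the best linear probe on the worst downstream task. Keeping $S$ fixed is essential, since indicators of tiny cubes separate any two classes.

An \emph{unsupervised} method sees $X_1,\ldots,X_n$. A \emph{self-supervised} method also sees $A(X_1),\ldots,A(X_n)$. Both may depend on the parameters in Assumption~\ref{ap:model}.

To allow finite precision, Theorem~\ref{thm:upper} and Section~\ref{sc:comp} let each point $X$, including the test point, be observed as some $\tilde X$ with $\|\tilde X-X\|\le\eta$. The pairs $(X_i,\tilde X_i)$ are independent and identically distributed. Here $\eta=\varepsilon\delta$, and $\varepsilon=\varepsilon(d,K,\Lambda)>0$ is fixed in the proof. Elsewhere $\tilde X=X$.

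\section{Unsupervised Learning with an Unknown Augmentation}\label{sc:upper}
A \emph{dictionary} is a finite or infinite list $A_1,A_2,\ldots$ of maps from $\RR^D$ to finite subsets of $\RR^D$. An entry $A_b$ is \emph{correct} if $A_b(\tilde X)$ is almost surely within Hausdorff distance $\eta$ of $A(X)$. Nothing is assumed about the other entries.

For each entry, we augment half of the sample and reconstruct a set from the result. We accept the entry if this set consists of $K$ separated, locally flat pieces, which together cover the other half of the sample and each receive a fair share of it. The associated representation $\hat\Theta$ maps $x$ to the basis vector $e_j$ of the nearest piece. The method returns the first accepted entry, so it does not need to know $H$. Details are in Algorithm~\ref{ag:main} in the Appendix.

\begin{theorem}\label{thm:upper}
There are constants $C_0,C$, depending only on $d,K,\Lambda$, with the following property. Suppose Assumption~\ref{ap:model} holds and $A_{b^*}$ is correct for some $b^*\le e^H$. Let $t\ge1$ and
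\begin{equation}\label{eq:n}
n\ge C_0\left\{\ell^{-d_s}\big(t+\log(1/\ell)\big)+H/\ell\right\}.
\end{equation}
Then, with probability at least $1-4e^{-t}$, the entry $b^*$ is accepted, and every accepted entry $b\le e^H$ satisfies
$$
\xi(\hat\Theta)\le\PP\left(\hat\Theta(\tilde X)\ne e_{j(k(X))}\right)\le C\,\frac{H+t}{n\ell}
$$
for some permutation $j$ of $\{1,\ldots,K\}$. For fixed $D$, testing one entry takes time polynomial in $1/\ell$ and the bit length of the data and their augmented copies.
\end{theorem}

The representation is thus close in $L^2(\pi)$ to the vector of class indicators, so one label per manifold determines the probe with high probability. Self-supervised learning is the case of a single entry, $H=0$. An accepted entry need not resemble $A$, and no identifiability condition is required.

For a universal dictionary, list all pairs (program, $i$) in order of encoding length, and run the program for $2^i$ steps on the rounded input. A correct program with $L$ bits and running time $T$ then has $H=O(L+\log\log T)$. Continuous families can be handled by discretization, as in the following result.

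\begin{corollary}\label{cor:group}
Fix $D,d,K,\Lambda$. There is a polynomial-time unsupervised algorithm with the following property. Suppose Assumption~\ref{ap:model} holds with $\ell\le1/2$ and $A(x)=Gx$ for an unknown closed connected subgroup $G$ of $O(D)$. If $n\ge C\ell^{-d_s}\log(1/\ell)$, then
$$\EE\,\xi(\hat\Theta)\le \frac{C\log(1/\ell)}{n\ell}+4\ell^2.$$
\end{corollary}

In particular, the error vanishes when $\ell\to0$ and $\ell\gg(\log n/n)^{1/d_s}$. Since $\ell\ge\delta$, this covers the self-supervised condition of \citet{wang2023}, with no augmented data. Can the term $H/\ell$ be reduced, and could a better self-supervised method restore the gap? The next section answers both questions in the negative.

\section{Information-Theoretic Lower Bounds}\label{sc:lower}
In this section and the next, $K=2$, $d_s<d$, $D\ge2d+2^d$, $\Lambda\ge\Lambda_0(d)$ and $0\le\tau\le\tau_0(d)$, where $\Lambda_0$ is large and $\tau_0>0$ is small. Constants may depend on $d,D,\Lambda,S$, and $\ell$ is sufficiently small. We begin with a known augmentation.

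\begin{theorem}\label{thm:ssl}
There is a fixed torus $G\subset O(D)$ such that, for every self-supervised method, some product instance with $A(x)=Gx$ has
$$\EE\,\xi(\hat\Theta)\ge0.4\exp(-Cn\ell^{d_s})-C\ell^{d_s}.$$
\end{theorem}

For $d_s\ge2$, Theorem~\ref{thm:ssl} and Corollary~\ref{cor:group} show that expected error $\ell$ costs
$$n\asymp\ell^{-d_s}\log(1/\ell)$$
samples, whether or not the group is known. At this accuracy a group augmentation is worth only a constant factor.

The next theorem shows that the price of an unknown augmentation in Theorem~\ref{thm:upper} is real. It is $H/\ell$, and not $H$ as in supervised model selection.

\begin{theorem}\label{thm:lower}
Suppose $n\le c\ell^{-d}$ and
$$H\ge C(1+\lambda n\ell),\qquad\text{where}\quad\lambda=\frac{\log(1/\ell)}{\log(1/(n\ell^d))}.$$
Then there is a collection of at most $e^H$ product instances such that every unsupervised method, even one that knows the collection, has $\EE\,\xi(\hat\Theta)\ge0.4$ on one of them.
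\end{theorem}

Let $n^*(H)$ be the smallest $n$ with the following property: for every family $\Acal$ of at most $e^H$ augmentations, some unsupervised method has $\EE\,\xi(\hat\Theta)\le1/4$ on all instances with $A\in\Acal$.

\begin{corollary}\label{cor:law}
Write $\Phi=\ell^{-d_s}+\min\{H/\ell,\ell^{-d}\}$. For all $H\ge0$,
$$\frac{c\,\Phi}{\log(1/\ell)}\le n^*(H)\le C\,\Phi\log(1/\ell).$$
If $\ell^{1-d_s}\log(1/\ell)\le H\le\ell^{1-d+\gamma}$ for a fixed $\gamma>0$, then $n^*(H)\asymp H/\ell$ with no logarithmic loss.
\end{corollary}

\section{Impact on Polynomial-Time Learning}\label{sc:comp}
Let $d_s\ge2$, and fix rational numbers $\tau\in[0,\tau_0]$ and $a\in(0,d_s-1]$. Let $\ell\to0$ along powers of $1/2$, with $\delta$ determined by \eqref{eq:ell}. Polynomial time means polynomial in $1/\ell$.

An \emph{efficient ensemble} assigns, for each $\ell$, an instance $(\pi_s,A_s)$ to a uniformly random string $s$ of polynomial length. It comes with three polynomial-time algorithms.
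\begin{enumerate}
\item A sampler takes $s$ and random bits and returns $\tilde X$, which can be coupled with $X\sim\pi_s$ so that $\|\tilde X-X\|=o(\delta)$.
\item A key map takes $s$ and returns a key of $\lfloor\ell^{-a}\rfloor$ bits.
\item An augmenter takes any key and $\tilde X$ and returns a finite set. With the key of $s$, this set is within Hausdorff distance $o(\delta)$ of $A_s(X)$.
\end{enumerate}
Both error bounds are uniform. A polynomial-time learner is a randomized algorithm that outputs a circuit computing a rational-valued $\hat\Theta$. It may depend on the ensemble, but it is not given $s$. Expected errors now include the average over $s$.

Put $n_0=C\ell^{-d_s}\log_2(1/\ell)$ for a large integer $C$. By Theorem~\ref{thm:upper}, $n_0$ samples give vanishing error on every efficient ensemble in two ways. A self-supervised learner achieves this in polynomial time. An unsupervised learner achieves it by trying all keys, since then $H\le\ell^{1-d_s}$.

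\begin{theorem}\label{thm:owf}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] One-way functions exist.
\item[(b)] There are $c>0$ and an efficient ensemble of product instances on which every polynomial-time learner with at most $c\ell^{-d}$ samples and no augmentation has $\liminf\EE\,\xi(\hat\Theta)\ge0.4$, even if the samples are labeled.
\item[(c)] There are $\gamma>0$ and an efficient ensemble on which every polynomial-time unsupervised learner with $n_0$ samples has $\liminf\EE\,\xi(\hat\Theta)\ge\gamma$.
\end{enumerate}
\end{theorem}

The exponent in (b) is sharp. Theorem~\ref{thm:upper} with the trivial augmentation $A(x)=\{x\}$ gives a polynomial-time unsupervised learner using $C\ell^{-d}\log(1/\ell)$ samples. Thus, if one-way functions exist, $n^{-1/d}$ is a computational threshold for these ensembles, on which $n^{-1/d_s}$ is statistically attainable without augmentation.

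\section{Concluding Remarks}
For linear separation, an augmentation described by $H$ bits is worth about $H/\ell$ unlabeled samples at most, and this can be attained. For short augmentations the improvement from $d$ to $d_s$ is therefore not a gain in information. It is the saving of a search, and that search is hard on some efficient ensemble exactly when one-way functions exist.

The results have limits. They concern rates in fixed dimension, and the exponent of the running time in Corollary~\ref{cor:group} grows with $D$. They control the mass of misclassified points, like the $L^2$ guarantees of \citet{wang2023}, and do not give separation of every point. The ensemble in Theorem~\ref{thm:owf} is built for hardness. Whether natural augmentations show the same computational gap in growing dimension remains open.

\begin{appendices}
\section{Algorithm for Testing an Augmentation}
Put $\rho=\varepsilon\ell$, so that $\eta=\varepsilon\delta\le\rho\le\varepsilon$. The constants $\kappa$, $C_2$ and $\varepsilon$ are rational and are chosen in the proof, in this order. We take $n$ even.

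A \emph{disc} is a closed ball of radius $\rho$ in an affine $d$-plane. It is \emph{supported} by a set $Y$ if each of its points is within $\kappa\rho$ of a point $z$ of the disc with $\dist(z,Y)\le3\eta$. A finite set $F$ is \emph{flat} if for each $p\in F$ there is an affine $d$-plane $P$ with
$$|\dist(y,F)-\dist(y,P)|\le C_2\eta\qquad\text{for all }y\in B(p,5\rho).$$

\begin{algorithm}[h!]
\caption{Label-Free Test of a Dictionary Entry}\label{ag:main}
\begin{algorithmic}[1]
\REQUIRE Data $\tilde X_1,\ldots,\tilde X_n$ and an entry $A_b$.
\STATE Form $Y=\bigcup_{i\le n/2}A_b(\tilde X_i)$.
\STATE Let $F$ consist of the points of $(\eta/D)\ZZ^D\cap B(0,2\Lambda)$ that lie within $\eta$ of the center of a disc supported by $Y$.
\STATE Join points of $F$ at distance at most $\delta/2$, and let $F_1,F_2,\ldots$ be the connected components.
\STATE \textbf{(T1)} Reject unless there are exactly $K$ components and each is flat.
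\STATE \textbf{(T2)} Reject unless $\dist(\tilde X_i,F)\le2\eta$ for all $i>n/2$.
\STATE Set $\hat\Theta(x)=e_j$, where $F_j$ is nearest to $x$, with ties broken by index.
\STATE \textbf{(T3)} Reject unless, for each $j\le K$, $\hat\Theta(\tilde X_i)=e_j$ for at least a fraction $1/(2\Lambda)$ of the indices $i>n/2$.
\ENSURE Accept, with representation $\hat\Theta$.
\end{algorithmic}
\end{algorithm}

\section{Proof}
We write $\dist$ for Euclidean distance, $B$ and $B_\Mcal$ for closed Euclidean and geodesic balls, and $P_x$ for the affine tangent plane at $x$. Unnumbered constants may change from line to line.

\subsection{Proof for Theorem~\ref{thm:upper}}
The constants $\kappa,C_1,C_2,C_3$ below depend only on $d,K,\Lambda$, and not on $\varepsilon$. We may therefore take $\varepsilon$ so small that Step 1 applies and
\begin{equation}\label{eq:eps}
(2C_1+C_3+2)\eta<\delta/4.
\end{equation}

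\paragraph{Step 1: geometric facts}
By the Rauch comparison theorem, for small $\varepsilon$ the map $\exp_x$ is $2$-bi-Lipschitz from the tangent ball of radius $\rho$ onto $B_\Mcal(x,\rho)$. Hence $\pi_k(B_\Mcal(x,r))\asymp r^d$ for $x\in\Mcal_k$ and $r\le\rho$. The curvature, diameter and density bounds give the Poincar\'e inequality \citep{buser1982}
\begin{equation}\label{eq:poincare}
\inf_{b\in\RR}\int|f-b|\,d\pi_k\le C\int\|\nabla f\|\,d\pi_k\qquad\text{for Lipschitz }f:\Mcal_k\to\RR.
\end{equation}
For $x,y\in\Mcal_k$ and $\tau>0$, we have $\dist(y,P_x)\le\|y-x\|^2/(2\tau)$ \citep[Theorem 4.18]{federer1959}. Unit-speed geodesics have acceleration at most $1/\tau$ \citep[Proposition 6.1]{niyogi2008}, so $\|\exp_xv-x-v\|\le\|v\|^2/(2\tau)$. The same two quantities are trivially at most $\|y-x\|$ and $2\|v\|$. We use the trivial bounds when $\tau\le\delta$, where $\rho=\eta$, and the others when $\tau>\delta$, where $\rho^2/\tau\le\eta$. For every $R\ge1$ this gives
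\begin{align}
\|\exp_xv-x-v\|&\le2R^2\eta,&&\|v\|\le R\rho,\label{eq:exp}\\
|\dist(y,\Mcal_k)-\dist(y,P_x)|&\le8R^2\eta,&&y\in B(x,R\rho).\label{eq:flat}
\end{align}
For \eqref{eq:flat}, note that the points of $\Mcal_k$ and of $P_x$ nearest to $y$ lie in $B(x,2R\rho)$.

\begin{lemma}\label{lm:affine}
For $\theta\in(0,1]$ there are $\kappa(\theta)\in(0,1)$ and $C(\theta)$, depending also on $d$, with the following property. Let $g$ be a vector-valued affine map on a disc, with $\|g\|\le h$ on a subset $Z$ of the disc. If the $\kappa(\theta)\rho$-neighborhood of $Z$ contains a fraction $\theta$ of the volume of the disc, then $\|g\|\le C(\theta)h$ on the whole disc.
\end{lemma}
\begin{proof}
Let $\sigma$ be the operator norm of the linear part of $g$. We may assume $\sigma>0$. Projecting $g$ on a top singular direction shows that $Z$ lies in a slab of width $2h/\sigma$. Therefore $\theta\le C_d(h/(\sigma\rho)+\kappa(\theta))$ for a constant $C_d\ge1$. With $\kappa(\theta)\le\theta/(2C_d)$ we get $\sigma\rho\le2C_dh/\theta$. Finally, $\|g\|\le h+2\sigma\rho$ on the disc.
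\end{proof}
The algorithm uses $\kappa=\kappa(1/K)$.

\paragraph{Step 2: the correct entry is accepted}
Take a geodesic $\kappa\rho/8$-net of $\Mcal$ with at most $C\rho^{-d}$ points. By Assumption~\ref{ap:model}, a net point is farther than $\kappa\rho/8$ from $\bigcup_{i\le n/2}A(X_i)$ with probability at most $\exp(-cn\rho^{d_s})$. By \eqref{eq:n}, this union is geodesically $\kappa\rho/4$-dense in every $\Mcal_k$ with probability at least $1-e^{-t}$. We work on this event, with $b=b^*$.

Every tangent disc is supported by $Y$. Indeed, let $x\in\Mcal$ and $\|v\|\le\rho$. Some point $\exp_xv'$ of the union is within geodesic distance $\kappa\rho/4$ of $\exp_x((1-\kappa/2)v)$. Then $\|v'\|\le\rho$ and $\|v'-v\|\le\kappa\rho$. By \eqref{eq:exp} and correctness, $\dist(x+v',Y)\le3\eta$. It follows that every point of $\Mcal$ is within $\eta$ of $F$.

Conversely, consider any supported disc, and let $Z_k$ be the set of its points within $4\eta$ of $\Mcal_k$. Since $Y$ lies within $\eta$ of $\Mcal$, the $\kappa\rho$-neighborhoods of $Z_1,\ldots,Z_K$ cover the disc. One of them, say that of $Z_k$, covers a fraction $1/K$. Choose $x\in\Mcal_k$ within $4\eta$ of $Z_k$, so that the disc lies in $B(x,6\rho)$. The function $\dist(\cdot,P_x)$ is the norm of an affine map, and by \eqref{eq:flat} it is $O(\eta)$ on $Z_k$. By Lemma~\ref{lm:affine} and \eqref{eq:flat}, the whole disc is within $O(\eta)$ of $\Mcal_k$. Thus every point of $F$ is within $C_1\eta$ of $\Mcal$, for some $C_1\ge1$.

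Let $F^{(k)}$ be the set of points of $F$ within $C_1\eta$ of $\Mcal_k$. By \eqref{eq:eps}, these sets are more than $\delta/2$ apart. Following a path in $\Mcal_k$ joins any two points of $F^{(k)}$ by steps of length at most $(2C_1+1)\eta$. So the $F^{(k)}$ are exactly the components. Each is within Hausdorff distance $C_1\eta$ of $\Mcal_k$, and by \eqref{eq:flat} it is flat with $C_2=C_1+8(5+C_1)^2$. Hence (T1) holds.

Every $\tilde X_i$ is within $2\eta$ of $F^{(k(X_i))}$, which is then its nearest component. Thus (T2) holds. By Hoeffding's inequality, (T3) fails with probability at most $Ke^{-cn}\le e^{-t}$.

\paragraph{Step 3: a flat cover cannot cut a manifold cheaply}
The next statement is deterministic and does not involve the augmentation.

\begin{proposition}\label{prop:cut}
Let $F_1,\ldots,F_K$ be flat sets that are more than $\delta/2$ apart, and let $U=\{x\in\Mcal:\dist(x,\bigcup_jF_j)>3\eta\}$. There is a map $j:\{1,\ldots,K\}\to\{1,\ldots,K\}$ such that $F_{j(k(X))}$ is the unique nearest set to $\tilde X$ with probability at least $1-C\pi(U)/\ell$.
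\end{proposition}
\begin{proof}
Fix $k$. Call $x\in\Mcal_k$ \emph{bad} if $U$ contains more than half of the $\pi_k$-mass of $B_\Mcal(x,\rho)$. By Fubini's theorem,
$$c\rho^d\,\pi_k(\text{bad})\le\int\pi_k(U\cap B_\Mcal(x,\rho))\,d\pi_k(x)\le C\rho^d\,\pi_k(U).$$
So $\pi_k(\text{bad})\le C\pi_k(U)$.

Suppose $x$ is not bad. For some $j$, a fraction $1/(2K)$ of the mass of $B_\Mcal(x,\rho)$ lies within $3\eta$ of $F_j$. The preimage $Z$ of this part under $\exp_x$ fills at least a fraction $\theta=(2K\Lambda^24^d)^{-1}$ of the tangent disc. Choose $p\in F_j$ within $3\eta$ of the ball, so that the ball lies in $B(p,5\rho)$. Let $P$ be the plane given by flatness at $p$. By \eqref{eq:exp},
$$|\dist(\exp_xv,F_j)-\dist(x+v,P)|\le(C_2+2)\eta,\qquad\|v\|\le\rho.$$
Hence $\dist(x+v,P)\le(C_2+5)\eta$ on $Z$. Lemma~\ref{lm:affine} extends this bound, up to a constant factor, to the whole disc. For a constant $C_3$, we conclude that $x$ belongs to
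$$G_j=\{x'\in\Mcal_k:\ \dist(y,F_j)\le C_3\eta\ \text{ for all }y\in B_\Mcal(x',\rho)\}.$$
Thus all points outside $\bigcup_jG_j$ are bad. By \eqref{eq:eps}, distinct sets $G_j$ are at geodesic distance at least $\rho$.

Let $G_{j(k)}$ have the largest mass, and let $j\ne j(k)$ with $G_j$ nonempty. The function $f=(1-d_\Mcal(\cdot,G_j)/\rho)_+$ equals $1$ on $G_j$ and $0$ on the other $G_{j'}$. Its gradient has norm at most $1/\rho$ and vanishes almost everywhere on all these sets. By \eqref{eq:poincare},
$$\pi_k(G_j)\le\inf_b\int|f-b|\,d\pi_k\le C\pi_k(\text{bad})/\rho.$$
Therefore $\pi_k(G_{j(k)})\ge1-C\pi_k(U)/\rho$. If $X\in G_{j(k)}$, then $\tilde X$ is within $(C_3+1)\eta<\delta/4$ of $F_{j(k)}$, so this set is the unique nearest one. Summing over $k$ with weights $w_k$ finishes the proof.
\end{proof}

\paragraph{Step 4: every accepted entry is accurate}
Condition on the first half of the sample. This fixes the sets $F_j$ for every entry. Consider the entries $b\le e^H$ that pass (T1), and put $u=2(H+t)/n$.

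If $X_i\in U$, then $\dist(\tilde X_i,F)>2\eta$. So an entry with $\pi(U)>u$ passes (T2) with probability at most $e^{-un/2}=e^{-H-t}$.

If $\pi(U)\le u$, Proposition~\ref{prop:cut} gives a map $j$ with
$$\PP\left(\hat\Theta(\tilde X)\ne e_{j(k(X))}\right)\le Cu/\ell,$$
which is at most $1/(4\Lambda)$ by \eqref{eq:n}. If $j$ is not a permutation, some value $e_{j'}$ is taken with probability at most $1/(4\Lambda)$. Such an entry passes (T3) with probability at most $e^{-cn}\le e^{-H-t}$.

A union bound over the entries, together with Step 2, proves the probability statement. The bound on $\xi$ follows by taking $w_{j(k)}=y_k$ and $\zeta=0$.

\paragraph{Step 5: running time}
Since $\delta\ge\ell^2$, the lattice in Algorithm~\ref{ag:main} has polynomially many points. Membership of a lattice point in $F$, and flatness at a given point, are first-order sentences over the reals. They involve a bounded number of variables and polynomially many rational polynomials of bounded degree. Such sentences can be decided in polynomial time \citep{renegar1992}. The other steps are clearly polynomial. \qed

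\subsection{Proof for Corollary~\ref{cor:group}}
We construct a dictionary of polynomial size. Let $\epsilon=c\eta$ for a small $c=c(D,\Lambda)$. Write $G=ZG'$, where $Z$ is a central torus and $G'$ is closed, connected and semisimple.

There are finitely many compact semisimple Lie algebras of dimension at most $D^2$, and each has finitely many orthogonal representations on $\RR^D$ up to orthogonal equivalence. So $G'$ falls into finitely many conjugacy classes, and its intrinsic diameter in the Frobenius metric is at most some $R_D$. If $V_1,\ldots,V_q$ is an orthonormal basis of its Lie algebra, every element of $G'$ therefore has the form $\exp(\sum_ia_iV_i)$ with $|a_i|\le R_D$.

Cover $Z$ by at most $N=\lceil\epsilon^{-C}\rceil$ balls of radius $\epsilon$ centered in $Z$. They all have the same Haar measure, which is at least $1/N$. If $g_0,g$ are independent and uniform on $Z$, the points $g_0g^j$, $0\le j<J$, are uniform and pairwise independent. By Chebyshev's inequality, they miss some ball with probability at most $N^2/J$. Take $J=N^2+1$. For some $g_0,g\in Z$, the set
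$$\Big\{g_0g^j\exp\Big(\sum_ia_iV_i\Big):\ 0\le j<J,\ a_i\in\epsilon\ZZ\cap[-R_D,R_D]\Big\}$$
is then a $C\epsilon$-dense subset of $G$. Rounding the entries of $g_0,g,V_1,\ldots,V_q$ to multiples of $\epsilon/J$ moves each of these matrices by at most $C\epsilon$.

The dictionary has one entry for each possible rounded tuple, and the entry applies the resulting matrices to $x$. There are at most $\epsilon^{-C}\le\ell^{-C'}$ entries, each is computable in polynomial time, and one is correct. Apply Theorem~\ref{thm:upper} with $H=C'\log(1/\ell)$ and $t=2\log(1/\ell)$. \qed

\subsection{A Family of Product Instances}\label{sc:family}
The remaining theorems share one construction.

\paragraph{Step 1: two interlaced tori}
Let $M$ be the largest power of two not exceeding $c_0/\ell$, where $c_0=c_0(d)\le1$ is small. Divide $\TT^d=(\RR/\ZZ)^d$ into $M^d$ cubic cells, with vertices indexed by $v\in\ZZ_M^d$.

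Let $\alpha:[0,1]\to[0,\pi/2]$ be the increasing bijection with $\alpha'(r)$ proportional to $e^{-1/(r(1-r))}$. Define a smooth function $\chi$ on $\RR/M\ZZ$ by $\chi(r)=\cos\alpha(r)$ on $[0,1]$, $\chi(r)=\sin\alpha(r+1)$ on $[-1,0]$, and $\chi=0$ elsewhere. For signs $\omega\in\{-1,1\}^{\ZZ_M^d}$ and $z\in\{-1,1\}$, set
$$
u_\omega(x)=\sum_v\omega_v\prod_{i=1}^d\chi(Mx_i-v_i)\,e_{v\bmod2}\in\RR^{2^d},\qquad T_z(x)=\big(E(x),\,z\delta u_\omega(x)\big).
$$
Here $E:\TT^d\to\RR^{2d}$ is the standard isometric embedding as a product of round circles. It satisfies $\|E(x)-E(y)\|\ge|x-y|/2$, where $|x-y|$ is the distance on the torus. The two classes are $T_1(\TT^d)$ and $T_{-1}(\TT^d)$, with equal weights and uniform distributions. The augmentation frees the last $d-d_s$ coordinates of $x$, and it is trivial off the manifolds.

\paragraph{Step 2: this is a product instance}
The $2^d$ corners of a cell have distinct parities. On each cell, $u_\omega$ therefore equals $\bigotimes_i(\cos\alpha_i,\sin\alpha_i)$ up to a signed permutation of coordinates, where $\alpha_i=\alpha(\{Mx_i\})$. Hence $\|u_\omega\|=1$, and $T_z$ induces the metric
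$$\sum_{i=1}^d\left(1+\delta^2M^2\alpha'(\{Mx_i\})^2\right)dx_i^2.$$
Since $\delta M\le c_0$, this is a Riemannian product of $d$ circles with lengths in $[1,2]$. It does not depend on $\omega$ or $z$, and every cell has probability $M^{-d}$. Conditions 1 and 3 of Assumption~\ref{ap:model} follow for $\Lambda\ge\Lambda_0(d)$.

If $\|E(x)-E(y)\|<\delta$, then $\|u_\omega(x)-u_\omega(y)\|\le CM\delta\le1$, so $\|u_\omega(x)+u_\omega(y)\|\ge1$. Thus $\|T_1(x)-T_{-1}(y)\|\ge\delta$ for all $x,y$.

By Taylor's theorem, the distance from $T_z(y)$ to the tangent plane at $T_z(x)$ is at most $C(1+\delta M^2)\|T_z(y)-T_z(x)\|^2$. By the converse direction of \citet[Theorem 4.18]{federer1959}, the reach is at least $c/(1+\delta M^2)$. This is at least $\tau$, because $\tau(1+\delta M^2)\le\tau_0+c_0^2$ is small. So condition 2 holds.

\paragraph{Step 3: hidden classes}
A sample has a \emph{position} $x$ and an independent uniform \emph{class} $z$. Its \emph{record} consists of $x$ and the products $z\omega_v$ over the corners $v$ of its cell. The point $T_z(x)$ is a fixed function of the record.

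Partition the vertices into \emph{blocks}, and let $\omega$ be constant on each block, with independent uniform signs. Draw $n$ training samples and $m$ test samples. Link two blocks if they contain corners of the same occupied cell. Each sample then belongs to one connected component of blocks. Call a test sample \emph{isolated} if its component contains no other test sample, and let $I$ be the number of isolated test samples.

Let $\hat\Theta$ be computed from the training records, and allow it to be any function from records to $\RR^S$. Let $\hat\xi$ be the smallest fraction of test samples misclassified by a linear probe on $\hat\Theta$. The expectation of an infimum is at most the infimum of the expectations, so under any distribution of $\omega$,
\begin{equation}\label{eq:ghost}
\EE\,\xi(\hat\Theta)\ge\EE\,\hat\xi.
\end{equation}

\begin{lemma}\label{lm:hidden}
There is $m_0=m_0(S)$ such that $\EE\,\hat\xi\ge0.45\,\EE[I\,\bI(I\ge m_0)]/m$. The same holds when the training classes are revealed, provided $I$ counts only test samples whose component contains no other sample of either kind.
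\end{lemma}
\begin{proof}
Fix the positions. In the component of an isolated test sample, flip the signs of all blocks and the classes of all samples. This preserves the joint distribution and every record, and it changes the class of no other test sample. In the second setting it changes no training class either.

Hence, given all records and any revealed classes, the isolated test samples have independent uniform classes. By Sauer's lemma, linear probes realize at most $(I+1)^{S+1}$ patterns on them. By the maximal inequality for sub-Gaussian variables, the expected smallest fraction of errors among them is at least
$$\frac12-\sqrt{\frac{(S+1)\log(I+1)}{2I}}.$$
This is at least $0.45$ for $I\ge m_0$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:ssl}}
Carry out the construction in dimension $d_s$, with every vertex its own block. Take the Cartesian product of both classes with $E(\TT^{d-d_s})$, and let $G$ rotate these additional circles. The reach of a Cartesian product is the smaller of the two reaches, so this is a product instance.

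The orbit of a sample is a function of its record. The additional coordinates are independent of everything else and may be appended to the record. Lemma~\ref{lm:hidden} thus applies to self-supervised methods.

A test sample is isolated if no other sample falls in the $3^{d_s}$ cells that meet its own. This has probability at least $\exp(-2(n+m)(3/M)^{d_s})$. Choose $m=\lfloor cM^{d_s}\rfloor$ with $c$ small. Averaging over $\omega$,
$$\EE\,\xi(\hat\Theta)\ge0.45\,\frac{\EE I-m_0}{m}\ge0.4\exp(-Cn\ell^{d_s})-C\ell^{d_s}.$$
Some $\omega$ attains at least this average. \qed

\subsection{Proof for Theorem~\ref{thm:lower}}
\paragraph{Step 1: confining the randomness to thin bands}
Take $m=m_0$, a fixed power of two $J\ge100m^2$, and $L=\lceil2(d+1)\lambda\rceil$. Since $1/d\le\lambda\le\log(1/\ell)$, we have $L\le C\lambda$ and $L/M\to0$.

Make each vertex with $v_1\bmod(M/J)\in\{1,\ldots,L\}$ a block by itself. These vertices form $J$ \emph{bands}. The remaining vertices form $J$ \emph{slabs} between the bands, and each slab is one block. A \emph{band cell} is a cell with a corner in a band. The band cells have total probability $J(L+1)/M$.

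\paragraph{Step 2: the data do not cross a band}
With probability at least $1-mJ(L+1)/M-m^2/J$, the test samples avoid the band cells and lie in distinct slabs. On this event, they are all isolated unless two slabs lie in the same component. That requires a chain of at least $L+1$ distinct cells, each containing a training sample, in which consecutive cells share a vertex.

There are at most $M^d3^{dL}$ chains of $L+1$ cells, and each is fully occupied with probability at most $(n/M^d)^{L+1}$. Since $n\ell^d\le c$, we have $3^dn/M^d\le(n\ell^d)^{1/2}$. An occupied chain therefore exists with probability at most
$$M^d(n\ell^d)^{L/2}\le M^d\ell^{d+1}\le\ell.$$
So $\PP(I=m)\ge0.95$ for small $\ell$. By Lemma~\ref{lm:hidden}, $\EE\,\hat\xi\ge0.42$ for every method.

\paragraph{Step 3: thinning the prior}
Call a block \emph{touched} if it contains a corner of an occupied cell. The expected number of touched blocks is at most $J+2^d(n+m)J(L+1)/M$. By Markov's inequality, there is an integer $q\le C(1+\lambda n\ell)$ such that at most $q$ blocks are touched with probability at least $0.99$. Given the positions, the joint law of all records and classes depends on $\omega$ only through its values on the touched blocks.

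Draw $N=2^{q+12}$ independent sign fields from the prior. For fixed positions touching at most $q$ blocks, compare the empirical law of their restrictions with the uniform law. By the Cauchy--Schwarz inequality, the expected total variation distance is at most $\frac12\sqrt{2^q/N}<0.01$.

By Fubini's theorem, there is a fixed list of $N$ fields with the following property. Replacing the prior by the uniform distribution on the list changes the joint law of all records and classes by at most $0.02$ in total variation. On this list, every method has $\EE\,\hat\xi\ge0.4$. Finally, $\log N\le C(1+\lambda n\ell)\le H$, and \eqref{eq:ghost} completes the proof. \qed

\subsection{Proof for Corollary~\ref{cor:law}}
For the upper bounds, apply Theorem~\ref{thm:upper} with $t=4$ in two ways. First, form a dictionary from finite $\eta$-nets of the sets $A(x)$, $A\in\Acal$. This gives $n^*(H)\le C(\ell^{-d_s}\log(1/\ell)+H/\ell)$. Second, the trivial augmentation satisfies Assumption~\ref{ap:model} with $d_s=d$ and a larger $\Lambda$. This gives $n^*(H)\le C\ell^{-d}\log(1/\ell)$.

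Theorem~\ref{thm:ssl} uses a single augmentation, so $n^*(H)\ge c\ell^{-d_s}$ for all $H$. This also covers the term $H/\ell$ when $H$ is bounded. For larger $H$, apply Theorem~\ref{thm:lower}, using $\lambda\le\log(1/\ell)$ in general and $\lambda\le1/\gamma$ when $n\le\ell^{-d+\gamma}$. \qed

\subsection{Proof for Theorem~\ref{thm:owf}}
We use two standard results. If one-way functions exist, there are pseudorandom generators with any polynomial stretch \citep{hill1999}. If there is a polynomial-time function that every randomized polynomial-time algorithm fails to invert with probability at least a fixed positive constant, at all large input lengths, then one-way functions exist \citep[Yao's theorem; see][Section 2.3]{goldreich2001}.

\paragraph{Step 1: (a) implies (b)}
Let $s$ have $\lfloor\ell^{-a}\rfloor$ bits and serve as its own key. Let $\omega$ consist of the first $M^d$ output bits of a pseudorandom generator with seed $s$, and take the instance of Section~\ref{sc:family}.

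This ensemble is efficient. The sampler chooses a class and a cell uniformly. It obtains each coordinate within the cell by applying the inverse distribution function of arclength to a uniform variable, of which it reads $O(\log(1/\delta))$ bits. It then evaluates $T_z$ to accuracy $O(\delta^2)$. These numerical steps take time polynomial in $1/\delta$, and $\tilde X$ is a fixed function of the record. The augmenter reads $x$ to accuracy $O(\delta^2)$ from the first $2d$ coordinates. It finds $z$ as the sign of the inner product of the next $2^d$ coordinates with $u_\omega(x)$. It then lists the fiber on a grid of mesh $\delta^2$.

Take any polynomial-time learner with $n\le c\ell^{-d}$ labeled samples, and let $m=m_0$. Suppose first that the signs $\omega_v$ are truly independent and uniform. With probability at least $1-m(n+m)(3/M)^d\ge0.95$, the cell of each test sample meets the cell of no other sample. Lemma~\ref{lm:hidden} then gives $\EE\,\hat\xi\ge0.42$.

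Now consider the following test of a string $\omega$. Simulate the training and test samples, run the learner, compute $\hat\xi$, and accept with probability $\hat\xi$. Computing $\hat\xi$ takes $2^m$ linear feasibility problems, so the test runs in polynomial time. By pseudorandomness, $\EE\,\hat\xi\ge0.42-o(1)$ on our ensemble. Statement (b) follows from \eqref{eq:ghost}.

\paragraph{Step 2: (b) implies (c)}
This holds because $n_0\le c\ell^{-d}$ for small $\ell$.

\paragraph{Step 3: (c) implies (a)}
Use the dictionary with one entry for each key. For small $\ell$, the key of $s$ is correct. Apply Theorem~\ref{thm:upper} with $H\le\ell^{1-d_s}$ and $t=\log(1/\ell)$. With probability $1-o(1)$, the key of $s$ is accepted and every accepted key has error $O(1/\log(1/\ell))$.

Define a polynomial-time function of $s$ and the sampler's random bits $r$ by
$$f(s,r)=\left(1^{1/\ell},\tilde X_1,\ldots,\tilde X_{n_0},\beta\right),$$
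where $\beta\in\{0,1\}$ indicates whether Algorithm~\ref{ag:main} accepts the key of $s$ on these data.

Any polynomial-time inverter for $f$ gives an unsupervised learner. The learner runs the inverter on its data with $\beta=1$. If it obtains a preimage $(s',r')$, it outputs the representation associated with the key of $s'$. Otherwise it outputs a constant. By the definition of $f$, the key of $s'$ is accepted on the observed data, whether or not $s'=s$. Therefore
$$\EE\,\xi(\hat\Theta)\le\PP(\text{the inverter fails on }f(s,r))+o(1).$$
By (c), every inverter fails with probability at least $\gamma/2$ for all small $\ell$.

After padding, the input length of $f$ is a fixed power of $1/\ell$, so successive lengths have bounded ratio. Extend $f$ to all lengths by applying it to the longest admissible prefix. This preserves hardness, since an inverter can try the polynomially many intermediate lengths. Yao's theorem now gives (a). \qed

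\end{appendices}
\end{document}
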